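# Sharp Document-Length Thresholds for Oracle Change-Point Inference in Dependent Text Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cai, Zhou and Ma (2026) detect changes in a sequence of $n$ word-co-occurrence networks by scanning the cross-covariance between a direct view and a shared-context view. Their bounds justify inference about the underlying infinite-document, or oracle, networks when each document has $N\gg n\log n$ tokens. We determine how far any procedure can lower this requirement. We consider the default bilinear kernel, uncorrupted documents of common length, a fixed vocabulary of at least four words, fixed nonzero projection maps, and degrees bounded below by a small constant. Validity is required uniformly over a class of stationary token sources.

If the sources are known only to satisfy a Bernstein inequality, the oracle scan can be reproduced if and only if $N/\sqrt n\to\infty$. If their strong mixing coefficients satisfy a known bound $C_0e^{-\lambda g}$, there is a sharp threshold at
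$$
N=\frac{\log n\,\log_2\log n}{2\lambda}.
$$
Its constant does not depend on the vocabulary, window, degree bound or projections. In this second class, the smallest detectable change has order $n^{-1/2}+\exp\{-(1+o(1))\lambda N/\log_2N\}$. The lower bound is an explicit change that leaves the law of the entire corpus unaltered. The matching upper bound is a bias correction with gaps on many scales.

*Keywords:* Bias correction; Minimax lower bound; Mixing; Structural breaks; U-statistics.

## 1. Introduction

Change-point analysis asks whether the mechanism behind an ordered sample has remained the same. For a text corpus, that mechanism is never observed directly. Each period supplies a finite document, and a network built from it only estimates the lexical associations of its source.

Severn, Dryden and Preston (2022) developed statistical methods for samples of word-co-occurrence networks. Chen et al. (2026) extract two views from each network, one for direct co-occurrence and one for shared context. They test for a change in the relationship between the views with a weighted-concordance operator (WCO). Their Corollaries 1 and 3 transfer inference from observed to oracle networks when the largest representation error is $o(n^{-1/2})$. Their bound on that error has order $\sqrt{\log n/N}$, so the transfer requires $N\gg n\log n$. They leave open the regime in which finite-document error is not negligible.

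The obstacle in this regime is bias. Random errors average out over documents, but degree normalization is nonlinear and creates a systematic error that does not. How much of it can be removed depends on what is known about the dependence between tokens.

We make three contributions, all for the bilinear kernel and a fixed representation.

First, under the Bernstein-type token condition of Chen et al., their scan is already valid for $N\gg\sqrt n$, and no procedure is uniformly valid for shorter documents.

Second, we construct stationary, geometrically mixing processes whose $N$-dimensional distributions are polynomials of unusually low degree in the mean. They produce a WCO change of size at least $\exp\{-(1+o(1))\lambda N/\log_2N\}$ that cannot be detected from any number of documents.

Third, we construct a corrected scan whose bias has the same exponent, including the constant. The second and third results give the sharp $\log n\log\log n$ threshold, which is our main result.

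Section 2 reviews related work, Section 3 defines the procedures, and Section 4 states the results. Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. Background

### 2.1 Bias correction across many short series

Averaging a nonlinear estimate over many short series is an incidental-parameter problem (Neyman and Scott, 1948). For dependent series, Hahn and Kuersteiner (2011) remove the leading bias, and the split-panel jackknife of Dhaene and Jochmans (2015) removes a fixed number of terms. Okui and Yanagi (2019) come closest to our setting, since they leave the dynamics of each series unspecified. These guarantees require the series length to grow as a power of the number of series. Our sufficient condition $N\gg\sqrt n$ is the usual first-order calculation in this literature.

More is possible with additional structure. Chernozhukov et al. (2013) give conditions under which identified sets shrink exponentially in the series length. Beyhum et al. (2026) develop infinite-order corrections for nonlinear panel models.

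### 2.2 Dependence and the remaining gap

The reciprocal of a mean shows what dependence changes. If $U_1,\ldots,U_N\in[0,1]$ are independent with mean $\mu$, then $\sum_{j<N}\prod_{s\le j}(1-U_s)$ estimates $1/\mu$ with exponentially small bias. Under geometric mixing, spacing the factors $g$ positions apart leaves an error of order $e^{-\lambda g}+e^{-cN/g}$, up to polynomial factors. This gives only $e^{-c\sqrt N}$. To our knowledge, the optimal rate between these two has not been determined.

Geometric mixing is known to be a borderline case for large deviations (Bryc and Dembo, 1996). Our gaps on many scales resemble the Cantor-type blocks of Merlevède, Peligrad and Rio (2009). The iteration to which we attach them is the hyperpower method for reciprocals (Schulz, 1933; Altman, 1960).

The lower bound uses moment-matched priors, as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019). Its new ingredient is the process to which the priors are applied. We prove that this process exists by an induction familiar from hard-core lattice gases (Shearer, 1985; Scott and Sokal, 2005). The simpler Bernstein example is related to the ill-posedness of long-run variance estimation (Pötscher, 2002).

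## 3. Methodology

### 3.1 From token sources to oracle coordinates

A *source* $\theta$ is the law of a stationary token sequence $(w_s)$. Fix a vocabulary $\{1,\ldots,m\}$, a span $h$, and nonnegative lag weights with $\sum_{\ell\le h}\rho_\ell=1$. For $a\ne b$, put
$$
U_s^{ab}=\frac12\sum_{\ell=1}^h\rho_\ell\big[\mathbf 1\{w_s=a,w_{s+\ell}=b\}+\mathbf 1\{w_s=b,w_{s+\ell}=a\}\big].
$$
The oracle network has zero diagonal and
$$
W_{ab}=\mathbb E_\theta U_s^{ab},\qquad d_a=\sum_bW_{ab},\qquad S_{ab}=\frac{W_{ab}}{\sqrt{d_ad_b}}.
$$
As in Chen et al., the two views are
$$
X(\theta)=P_X\operatorname{vech}_{\rm off}(S),\qquad Y(\theta)=P_Y\operatorname{vech}_{\rm off}(S^2),
$$
where $\operatorname{vech}_{\rm off}$ lists the entries above the diagonal. Fixed centers do not affect the scan and are omitted. For a distribution $Q$ on sources, the WCO target is $\Theta(Q)=2\operatorname{Cov}_Q(X,Y)$.

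### 3.2 Scans built from document-level estimates

Document $\mathcal T_i$ has source $\theta_i$. Write $Z(\theta)=(X,Y,XY^\top)$. Let $\widetilde Z_i=(\widetilde X_i,\widetilde Y_i,\widetilde V_i)$ be an estimate of $Z(\theta_i)$ computed from $\mathcal T_i$, and define
$$
\widetilde{\mathcal W}_{ij}=\widetilde V_i+\widetilde V_j-\widetilde X_i\widetilde Y_j^\top-\widetilde X_j\widetilde Y_i^\top .
$$
Let $\widetilde\Theta_I$ average this kernel over pairs of distinct indices in $I$. For a fixed $\varepsilon\in(0,1/2)$ and $\varepsilon n\le k\le(1-\varepsilon)n$, the scan is
$$
\widetilde{\mathbb D}_n(k)=\sqrt n\,\frac kn\,\frac{n-k}n\big(\widetilde\Theta_{1:k}-\widetilde\Theta_{k+1:n}\big).
$$
Let $\xi_i$ be standard Gaussian multipliers, possibly correlated with each other but independent of the sources and texts. The bootstrap process is
$$
\widetilde{\mathbb D}_n^*(k)=\frac2{\sqrt n}\sum_{i=1}^n\Big(\mathbf 1\{i\le k\}-\frac kn\Big)\xi_i\Big\{\frac1{n-1}\sum_{j\ne i}\widetilde{\mathcal W}_{ij}-\widetilde\Theta_{1:n}\Big\}.
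$$
The choice $\widetilde Z_i=Z(\theta_i)$ gives the oracle processes $\mathbb D_n^\circ$ and $\mathbb D_n^{\circ*}$. The *plug-in estimate*, which uses observed co-occurrence counts in place of $W$, gives the procedure of Chen et al.

### 3.3 A multiscale estimate of a reciprocal

Suppose that the strong mixing coefficients of the tokens satisfy $\alpha(g)\le C_0e^{-\lambda g}$. Let $U_s$ be a fixed complex-valued function of $(w_s,\ldots,w_{s+h})$, with mean $\mu$. Assume $|U_s|\le B$ and $|\mu|\ge1/B$.

A statistic of *length* $l$ is a function of $U_1,\ldots,U_l$. The statistic $T\otimes_xT'$ evaluates $T$, skips $\lceil x/\lambda\rceil+g_0$ positions, evaluates $T'$ on the following block, and multiplies the results. We call $x$ the *label* of the gap. Choose the integer $g_0\ge h$ so that $16C_0e^{-\lambda(g_0-h)}\le1$. The covariance inequality for bounded complex variables gives
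$$
|\mathbb E(T\otimes_xT')-\mathbb ET\,\mathbb ET'|\le e^{-x}\|T\|_\infty\|T'\|_\infty. \tag{1}
$$
In a sum of statistics, all terms start at the same position. The length of a sum is therefore the largest length of its terms.

Fix an integer $D\ge1$ and put $r=2^D+1$. For a large target accuracy $L$, let $n_0=\lceil\sqrt{\log L}\rceil$, and let $\bar U$ be the mean of $n_0$ terms. Choose $J$ so that
$$
L_0=L/r^J\in\Big(\frac{\log n_0}{2r},\frac{\log n_0}2\Big],\qquad L_j=r^jL_0 .
$$
Start with $T_0=\bar U^{-1}\mathbf 1\{|\bar U|\ge1/(2B)\}$. Given $T_j$, form the residuals
$$
\widetilde R=1-T_j\otimes_{rL_j}\bar U,\qquad R_0=1-T_j\otimes_{2L_j}\bar U,\qquad R_l=R_{l-1}\otimes_{(2^l+1)L_j}R_{l-1}.
$$
Let $\widetilde R^{\otimes i}$ be the product of $i$ copies of $\widetilde R$, joined by gaps with label $rL_j$. Set
$$
T_{j+1}=T_j+\sum_{i=1}^{r-2}\widetilde R^{\otimes i}\otimes_{rL_j}T_j+R_D\otimes_{rL_j}T_j. \tag{2}
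$$

Equation (2) imitates the first $r$ terms of $1/\mu=x\sum_i(1-\mu x)^i$. Only the last term contains $r$ copies of $T_j$, so it determines the length. Its residuals have small means, which permits the shorter gaps inside $R_D$. This saving produces the optimal constant.

### 3.4 Corrected two-view estimates

Every coordinate of $Z(\theta)$ is a linear combination of products of $j\le3$ entries of $S$. Suppose that all degrees are at least $\underline d>0$. List the endpoints of the $j$ edges as $c_1,\ldots,c_{2j}$, and let $\zeta$ have the Dirichlet$(1/2,\ldots,1/2)$ distribution. Feynman's identity $\prod_ld_{c_l}^{-1/2}=\mathbb E_\zeta(\sum_l\zeta_ld_{c_l})^{-j}$ and Cauchy's formula give
$$
\prod_{l=1}^jS_{a_lb_l}=\prod_{l=1}^jW_{a_lb_l}\;\mathbb E_\zeta\,\frac1{2\pi\mathrm i}\oint_{|z|=\underline d/2}\frac{dz}{z^j\big(\sum_l\zeta_ld_{c_l}-z\big)}. \tag{3}
$$
Estimate the reciprocal in (3) by $T_J$, applied to $U_s=\sum_l\zeta_l\sum_{b\ne c_l}U_s^{c_lb}-z$ with $B=2/\underline d$. Estimate each factor $W_{a_lb_l}$ by a mean of $n_0$ terms, and join all factors by gaps with label $L$. Taking real parts and linear combinations defines the *corrected estimate* of $Z(\theta)$. For documents of length $N$, we use
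$$
L=(1+5/D)^{-1}\lambda N/\log_2N .
$$

## 4. Theoretical Properties

### 4.1 Assumptions and token classes

**Assumption 1 (Documents and temporal dependence).** Given $\theta_i$, the document $\mathcal T_i$ is distributed as $N$ consecutive tokens from $\theta_i$. The absolute-regularity coefficients of the sequence $(\theta_i,\mathcal T_i)$ satisfy $\sum_{g\ge1}g^2\beta(g)^{\delta/(4+\delta)}\le C_1$ for fixed $\delta,C_1>0$.

This is the summability condition of Chen et al. We write $p=4+\delta$. Our lower bounds use independent documents.

**Assumption 2 (Fixed representation).** The vocabulary size $m\ge4$, the span, the lag weights and the nonzero matrices $P_X,P_Y$ are fixed. Every source satisfies $\min_ad_a\ge\underline d$ for a fixed $\underline d\in(0,1/(2m)]$.

Fix $C_0\ge1$, large enough in terms of $h$. We consider two classes of sources satisfying Assumption 2.

- The *Bernstein class* $\mathcal B$ consists of the sources for which
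$$
\mathbb P\Big\{\Big|\sum_{s=1}^M(\varphi_s-\mathbb E\varphi_s)\Big|>C_0(\sqrt{Mx}+x)\Big\}\le2e^{-x}
$$
for all $M\ge1$, all $x>0$, and all $[0,1]$-valued $\varphi_s=\varphi(w_s,\ldots,w_{s+h})$. This formalizes the token condition in Assumption 2 of Chen et al.
- The *geometric class* $\mathcal G_\lambda$, for a fixed $\lambda>0$, consists of the sources with $\alpha(g)\le C_0e^{-\lambda g}$ for all $g\ge1$.

Matrix norms are Frobenius norms. Constants $c,C$ may depend on the fixed quantities above, but not on $n$ or $N$.

### 4.2 Representation bias and transfer to the oracle

For a document-level estimate and a class of sources, define
$$
b_N=\sup_\theta\|\mathbb E_\theta\widetilde Z-Z(\theta)\|,\qquad \sigma_N=\sup_\theta\big\{\mathbb E_\theta\|\widetilde Z-Z(\theta)\|^p\big\}^{1/p}.
$$

**Lemma 1 (Scan transfer).** *Under Assumptions 1 and 2, if $\sigma_N\le1$, then uniformly over corpora with sources in the class,*
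$$
\max_k\|\widetilde{\mathbb D}_n(k)-\mathbb D_n^\circ(k)\|+\max_k\|\widetilde{\mathbb D}_n^*(k)-\mathbb D_n^{\circ*}(k)\|=O_p(\sqrt n\,b_N+\sigma_N+n^{-1/2}).
$$

Only the bias is multiplied by $\sqrt n$. The random error may vanish arbitrarily slowly.

**Lemma 2 (Multiscale reciprocal).** *In the setting of Section 3.3, fix $D$ and let $L\to\infty$. The length of $T_J$ is at most $(1+4/D+o(1))\lambda^{-1}L\log_2L$. Uniformly over the sequences $(U_s)$ allowed there,*
$$
\|T_J\|_\infty\le e^{o(L)},\qquad|\mathbb ET_J-1/\mu|\le e^{-L+o(L)},\qquad\|T_J-1/\mu\|_p\to0.
$$

**Proposition 1 (Attainable bias).** *Under Assumption 2, the following hold as $N\to\infty$.*

*(i) Over $\mathcal B$, the plug-in estimate has $b_N=O(N^{-1})$ and $\sigma_N=O(N^{-1/2})$.*

*(ii) Over $\mathcal G_\lambda$, the corrected estimate, with $D\to\infty$ sufficiently slowly, has*
$$
b_N\le\exp\{-(1-o(1))\lambda N/\log_2N\},\qquad\sigma_N\to0.
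$$

### 4.3 Changes that leave the corpus law unaltered

Fix integers $\Lambda\ge1/\lambda$ and $k\ge2$. A *run* of a finite set $A\subset\mathbb Z$ is a list of successive elements of $A$. Its *gaps* are the differences between neighbors. Call $A$ *admissible* if, for every $2\le j\le k$, each run of $j$ elements has a gap larger than $\Lambda j$.

Recall that $\psi(g)$ is the supremum of $|\mathbb P(E\cap E')/\{\mathbb P(E)\mathbb P(E')\}-1|$ over non-null events determined by positions $\le0$ and $\ge g$, respectively. It dominates $\alpha(g)$.

**Lemma 3 (A mixing process of low degree).** *Let $t_0=e^{-\lambda\Lambda}/(4\Lambda k)$. For every $|t|\le t_0$, there is a stationary $\{-1,1\}$-valued process with*
$$
\mathbb E\prod_{s\in A}\eta_s=t^{|A|}\,\mathbf 1\{A\text{ is admissible}\}. \tag{4}
$$
*It satisfies $\psi(g)\le e^{-\lambda\max(g,2\Lambda)}$. If $N\le\Lambda k\log_2k$, the probability of every event determined by $\eta_1,\ldots,\eta_N$ is a polynomial in $t$ of degree less than $k$.*

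Without the indicator, (4) describes independent signs with mean $t$. We delete moments that are too small for the mixing condition to protect. The surviving sets must have large gaps on every scale, so only small ones fit inside a document.

**Theorem 1 (Invisible changes).** *Under Assumption 2, for all large $N$ and each of the two classes, there are distributions $Q_+,Q_-$ on the class that give exactly the same law to a document of length $N$ and have the following properties.*

*(i) For $\mathcal B$, $\|\Theta(Q_+)-\Theta(Q_-)\|\ge c/N$.*

*(ii) For $\mathcal G_\lambda$,*
$$
\|\Theta(Q_+)-\Theta(Q_-)\|\ge\exp\{-(1+o(1))\lambda N/\log_2N\},
$$
*and every source used satisfies $\psi(g)\le e^{-\lambda g}$.*

Draw independent documents with sources from $Q_+$ before a change-point and from $Q_-$ after it. The corpus has the same law as one with no change, whatever the value of $n$. Part (ii) also shows that strengthening strong mixing to $\psi$-mixing does not help.

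### 4.4 Length thresholds and detection limits

A class *admits oracle inference* at lengths $N=N_n$ if some process computed from the texts satisfies
$$
\max_k\|\widetilde{\mathbb D}_n(k)-\mathbb D_n^\circ(k)\|\longrightarrow_p0,
$$
uniformly over corpora that satisfy Assumption 1 and have sources in the class. The process need not have the form in Section 3.2.

**Theorem 2 (Sharp document-length thresholds).** *Let Assumption 2 hold and let $N\to\infty$.*

*(i) The class $\mathcal B$ admits oracle inference if and only if $N/\sqrt n\to\infty$. The plug-in scan then achieves it.*

*(ii) Put $N_n^*=\log n\,\log_2\log n/(2\lambda)$ and fix $\epsilon\in(0,1)$. The class $\mathcal G_\lambda$ admits oracle inference if $N\ge(1+\epsilon)N_n^*$, and the corrected scan achieves it. It does not admit oracle inference if $N\le(1-\epsilon)N_n^*$.*

*In both positive cases, the bootstrap process is also within $o_p(1)$ of its oracle version, uniformly in $k$.*

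Above these thresholds, weak limits for the oracle scan and its multiplier bootstrap carry over to computable statistics.

For testing, let the null hypothesis be that all $\theta_i$ have the same law. Under the alternative, their law changes once, at an index in $[\varepsilon n,(1-\varepsilon)n]$, and $\Theta$ changes by at least $\kappa$ in norm. Let $\kappa_{n,N}^*$ be the infimum of the values of $\kappa$ for which some test has worst-case type-I and type-II errors summing to at most $1/2$.

**Theorem 3 (Minimax detection radius).** *Under Assumptions 1 and 2, for all large $n$ and $N$,*
$$
\kappa_{n,N}^*(\mathcal B)\asymp n^{-1/2}+N^{-1}.
$$
*There is also a sequence $\epsilon_N\to0$ such that*
$$
c\Big\{n^{-1/2}+e^{-(1+\epsilon_N)\lambda N/\log_2N}\Big\}\le\kappa_{n,N}^*(\mathcal G_\lambda)\le C\Big\{n^{-1/2}+e^{-(1-\epsilon_N)\lambda N/\log_2N}\Big\}.
$$

In particular, if $N\to\infty$ and $N=o(\log n\log\log n)$, the detection radius over $\mathcal G_\lambda$ is $n^{-o(1)}$. Documents of logarithmic length therefore permit no polynomial rate of detection.

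## 5. Conclusion

For the bilinear WCO with a fixed representation, the requirement $N\gg n\log n$ can be lowered to $N\gg\sqrt n$ under a Bernstein condition, and no further. Under a known geometric mixing bound, the limit is $\log n\log_2\log n/(2\lambda)$.

These are worst-case asymptotic statements, and the least favorable sources vary with $N$. The corrected estimate uses $\lambda$, $C_0$ and $\underline d$. Its remainder terms decay very slowly, so it establishes the limit but is not proposed for routine use. We claim no lower bound for smaller classes, such as Markov chains of fixed order. Token corruption, growing vocabularies and nonlinear concordance kernels are not covered.

## 6. Detailed Proof

### 6.1 Proof of Lemma 1

We use two standard inequalities.

- Under Assumption 1, centered real functions $e_i$ of $(\theta_i,\mathcal T_i)$ with $\|e_i\|_p\le\sigma$ satisfy $\mathbb E(\sum c_ie_i)^4\le C\sigma^4(\sum c_i^2)^2$ for all real $c_i$ (Doukhan, 1994, Section 1.4).
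- If the sum of a sequence over each interval $I\subset\{1,\ldots,n\}$ has fourth moment at most $K|I|^2$, its largest absolute partial sum has fourth moment at most $CKn^2$ (Móricz, 1976).

Apply these to the centered coordinates of $\widetilde Z_i-Z(\theta_i)$, whose means are at most $b_N$ in absolute value. Take either $c_i=1$ or $c_i=\xi_i$. In the second case, apply the first inequality conditionally on the multipliers and then average over them. In both cases,
$$
\max_k\Big\|n^{-1/2}\sum_{i\le k}c_i\{\widetilde Z_i-Z(\theta_i)\}\Big\|=O_p(\sqrt n\,b_N+\sigma_N). \tag{5}
$$

Let bars denote means of the estimates over a segment $I$. Expanding the kernel gives
$$
\widetilde\Theta_I=2\bar V-2\bar X\bar Y^\top+O_p(n^{-1}),
$$
uniformly over segments of length at least $\lfloor\varepsilon n\rfloor$. The same expansion holds for the oracle. Since $Z$ is bounded, (5) proves the bound for the scan.

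With full-sample means, the expression in braces in $\widetilde{\mathbb D}_n^*$ equals
$$
(\widetilde V_i-\bar V)-(\widetilde X_i-\bar X)\bar Y^\top-\bar X(\widetilde Y_i-\bar Y)^\top,
$$
up to a remainder bounded by $Cn^{-1}(1+\|\widetilde Z_i\|^2+n^{-1}\sum_j\|\widetilde Z_j\|^2)$. The remainders contribute $O_p(n^{-1/2})$ to the process. Replacing the individual estimates by oracle values costs the amount in (5). Replacing the means costs
$$
O_p(b_N+\sigma_N/\sqrt n)\cdot n^{-1/2}\sum_i|\xi_i|,
$$
which has the same order. ∎

### 6.2 Proof of Lemma 2

Constants in this proof may depend on $D$ and $B$.

*Bias and supremum norm.* We show by induction that
$$
\|T_j\|_\infty\le K_j,\qquad|1-\mu\mathbb ET_j|\le K_je^{-L_j}, \tag{6}
$$
where $K_0=C\ge1$ and $K_{j+1}=CK_j^r$. The case $j=0$ follows from
$$
|T_0-1/\mu|\le2B^2|\bar U-\mu|,\qquad\|\bar U-\mu\|_2\le Cn_0^{-1/2}\le Ce^{-L_0}.
$$

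Assume (6), and write $K=K_j$, $\epsilon=e^{-L_j}$ and $\varrho=1-\mu\mathbb ET_j$. Then $|\varrho|\le K\epsilon$ and $\|R_l\|_\infty\le CK^{2^l}$. We claim that
$$
|\mathbb ER_l-\varrho^{2^l}|\le CK^{2^l}\epsilon^{2^l+1},\qquad0\le l\le D. \tag{7}
$$
For $l=0$ this is (1). For the next step, put $i=2^{l-1}$. Squaring $\mathbb ER_{l-1}=\varrho^i+O(K^i\epsilon^{i+1})$ gives $\varrho^{2i}+O(K^{2i}\epsilon^{2i+1})$. By (1), the gap with label $(2i+1)L_j$ adds an error of the same order. This proves (7).

All other gaps in (2) have label $rL_j$. Since $2^D=r-1$, (1) and (7) yield
$$
\mathbb ET_{j+1}=\mathbb ET_j\sum_{i=0}^{r-1}\varrho^i+O(K^r\epsilon^r).
$$
Hence $1-\mu\mathbb ET_{j+1}=\varrho^r+O(K^r\epsilon^r)$. Also $\|T_{j+1}\|_\infty\le CK^r$, so (6) holds at $j+1$.

The recursion for $K_j$ gives $\log K_j\le Cr^j=CL_j/L_0$. As $L_0\to\infty$, the asserted bounds on the supremum norm and the bias follow.

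*Random error.* Applying (1) to $p$th powers of absolute values gives
$$
\|T\otimes_xT'\|_p\le\|T\|_p\|T'\|_p+e^{-x/p}\|T\|_\infty\|T'\|_\infty. \tag{8}
$$
For the products formed at stage $j$, the last term is at most $CK_j^re^{-L_j/p}\le Ce^{-L_0/(2p)}$ when $L$ is large. Put
$$
\upsilon=n_0^{-1/p}+e^{-L_0/(2p)},\qquad s_j=\|T_j-1/\mu\|_p .
$$
Then $\upsilon\to0$ and $s_0\le C\upsilon$.

Suppose that $s_j\le1$. The term $T_j$ and the $i=1$ term of (2) share their first copy $T$ of $T_j$. If $T'$ is the later copy, their combined error is
$$
T+(1-T\bar U)T'-\frac1\mu=-\mu\Big(T-\frac1\mu\Big)\Big(T'-\frac1\mu\Big)-T(\bar U-\mu)T'.
$$
By (8), its $L^p$ norm is at most $C(s_j^2+\upsilon)$. Every other term of (2) contains at least two separated residuals, each with $L^p$ norm at most $C(s_j+\upsilon)$. Thus $s_{j+1}\le C(s_j^2+\upsilon)$. For small $\upsilon$, induction gives $s_j\le2C\upsilon$ for every $j$.

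*Length.* We show that the length of $T_j$ is at most $F_j$, where
$$
F_0=n_0,\qquad F_{j+1}=r(F_j+2n_0)+(D+4)L_{j+1}/\lambda .
$$
The last term of (2) has $r$ copies of $T_j$, $r-1$ copies of $\bar U$, and $2(r-1)$ gaps. Its labels sum to
$$
\Big\{2\cdot2^D+\sum_{l=1}^D2^{D-l}(2^l+1)+r\Big\}L_j\le(D+4)L_{j+1}.
$$
Its length is therefore at most $F_{j+1}$ once $n_0\ge2(g_0+1)$.

Each other term has length at most $(r-1)(F_j+2n_0)+2r^2L_j/\lambda$. This is also at most $F_{j+1}$ for large $L$, because $F_j/L_j\ge n_0/L_0\to\infty$.

Solving the recursion gives $F_J\le5r^Jn_0+J(D+4)L/\lambda$. Finally, $r^J\le L$, $n_0=o(\log L)$ and $J\le D^{-1}\log_2L$. ∎

### 6.3 Proof of Proposition 1

(i) Divide the observed co-occurrence counts by $2N$, which does not change the normalized adjacency matrix. The resulting $\widehat W_{ab}$ is the mean of $N-h$ terms $U_s^{ab}$, plus $O(N^{-1})$. Stationarity and the Bernstein inequality give $\mathbb E\widehat W=W+O(N^{-1})$ and an $L^p$ error of order $N^{-1/2}$.

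The map $W\mapsto Z$ is bounded everywhere, with entries of $S$ at isolated nodes set to zero. It has bounded first and second derivatives where all degrees exceed $\underline d/2$. Its first-order Taylor remainder at $W$ is therefore at most $C\|\widehat W-W\|^2$ for every $\widehat W$, and its increment is at most $C\|\widehat W-W\|$. Both claims follow.

(ii) Fix $D$. By Lemma 2, the corrected estimate uses at most
$$
(1+4/D+o(1))\lambda^{-1}L\log_2L+O(L)\le N
$$
tokens for large $N$. The lemma is uniform in $\zeta$ and $z$, and the measure integrated in (3) has bounded total variation. The at most three extra factors are bounded, unbiased and consistent. By (1), their gaps add a bias of at most $Ce^{-L}\|T_J\|_\infty$. Hence $b_N\le e^{-L+o(L)}$ and $\sigma_N\to0$. This holds for every fixed $D$, and a diagonal choice of $D\to\infty$ completes the proof. ∎

### 6.4 Proof of Lemma 3

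Put $R=\Lambda k$. Then $Rt_0\le1/10$, so $(1-2t_0)^{-R}\le5/4$. For finite $I\subset\mathbb Z$ and $\eta\in\{-1,1\}^I$, define
$$
\Xi_I(\eta)=\sum_{A\subset I\text{ admissible}}t^{|A|}\prod_{s\in A}\eta_s .
$$
Cut a set at its gaps larger than $R$, and call the pieces *clusters*. A set is admissible exactly when all its clusters are.

*Existence.* We show by induction on $|I|$ that $\Xi_I>0$ and
$$
|\Xi_I/\Xi_{I\setminus\{s\}}-1|\le2t_0,\qquad s=\max I. \tag{9}
$$
The induction starts from $\Xi_\emptyset=1$. Classifying the sets that contain $s$ by their last cluster $\Gamma$ gives
$$
\Xi_I-\Xi_{I\setminus\{s\}}=\sum_\Gamma t^{|\Gamma|}\prod_{s'\in\Gamma}\eta_{s'}\;\Xi_{I\cap(-\infty,\min\Gamma-R)} .
$$
There are at most $R^{j-1}$ such clusters with $j$ points. The last index set arises from $I\setminus\{s\}$ by removing the maximum at most $jR$ times. By the induction hypothesis, the left side of (9) is at most
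$$
\sum_{j\ge1}R^{j-1}t_0^j(5/4)^j\le2t_0 .
$$
This proves (9) and positivity. By reflection, (9) also holds for $s=\min I$.

Averaging $\Xi_I$ over any one sign $\eta_s$ gives $\Xi_{I\setminus\{s\}}$. Thus the functions $2^{-|I|}\Xi_I$ are consistent, translation-invariant probability mass functions. They define a stationary process satisfying (4).

*Mixing.* Let $I\subset(-\infty,0]$ and $I'\subset[g,\infty)$ be finite. The difference $\Xi_I\Xi_{I'}-\Xi_{I\cup I'}$ is the sum over admissible $A\subset I$ and $A'\subset I'$ whose union is not admissible.

A run that violates admissibility must contain the gap between $A$ and $A'$, which is at least $g$. It therefore has at least $j_0=\max(2,\lceil g/\Lambda\rceil)$ points. It lies in the unique cluster $\Gamma$ of $A\cup A'$ that meets both sides.

There are at most $jR^j$ such clusters with $j$ points. To see this, choose which gap crosses from $I$ to $I'$, the left endpoint of that gap, and all $j-1$ gap lengths.

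Given $\Gamma$, summing over the remaining points produces
$$
\Xi_{I\cap(-\infty,\min\Gamma-R)}\;\Xi_{I'\cap(\max\Gamma+R,\infty)} .
$$
At most $(j+2)R$ indices have been removed, so (9) bounds this by $(5/4)^{j+2}\Xi_I\Xi_{I'}$. Since $4Rt_0=e^{-\lambda\Lambda}\le1/2$,
$$
\Big|\frac{\Xi_{I\cup I'}}{\Xi_I\Xi_{I'}}-1\Big|\le\sum_{j\ge j_0}j(Rt_0)^j(5/4)^{j+2}\le\frac12\sum_{j\ge j_0}(4Rt_0)^j\le e^{-\lambda\Lambda j_0}.
$$
This proves the mixing bound for cylinder events, and hence for all events by approximation.

*Degree.* We claim that an admissible set with $1\le j\le k$ points has diameter at least $\Lambda j\log_2j$. The case $j=1$ is trivial. Otherwise, split the set at a gap larger than $\Lambda j$ into admissible parts of sizes $j_1$ and $j_2$. By induction and convexity, its diameter is at least
$$
\Lambda(j+j_1\log_2j_1+j_2\log_2j_2)\ge\Lambda j\log_2j .
$$
Runs of admissible sets are admissible. So if $N\le\Lambda k\log_2k$, no admissible subset of $\{1,\ldots,N\}$ has $k$ or more points. Thus $\Xi_{\{1,\ldots,N\}}$ has degree less than $k$ in $t$. ∎

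### 6.5 Proof of Theorem 1

Choose nonzero rows of $P_X$ and $P_Y$. They give coordinates
$$
x=\sum_{a<b}\gamma_{ab}S_{ab},\qquad y=\sum_{a<b}\gamma'_{ab}(S^2)_{ab},
$$
with nonzero symmetric arrays $\gamma$ and $\gamma'$.

**Step 1: it suffices to move the mean of $x$.** For independent tokens with law $\pi$, put $o_a=\pi_a/(1-\pi_a)$. Then, for $a\ne b$,
$$
S_{ab}=\sqrt{o_ao_b},\qquad(S^2)_{ab}=\sqrt{o_ao_b}\sum_{c\ne a,b}o_c .
$$
Suppose that $c_1x+c_2y$ is constant for $\pi$ near the uniform law. By analyticity it is constant on the open simplex. Fix $a\ne b$, and substitute
$$
\pi_a=z^2,\qquad\pi_b=z'^2,\qquad\pi_c=(1-z^2-z'^2)\pi'_c,
$$
where $\pi'$ is a positive law on the other $m-2\ge2$ words. The mixed derivative at $z=z'=0$ gives
$$
c_1\gamma_{ab}+c_2\gamma'_{ab}\sum_c\frac{\pi'_c}{1-\pi'_c}=0 .
$$
The sum is not constant in $\pi'$, so $c_1\gamma_{ab}=c_2\gamma'_{ab}=0$. As the pair was arbitrary, $c_1=c_2=0$. We may therefore fix three nearly uniform independent sources whose points $(x,y)$ are not collinear. They belong to both classes.

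Let $\Pi_\pm$ be distributions on sources, and let $\Delta x,\Delta y$ be the differences between their means of $x$ and $y$. Put $Q_\pm=\frac12\Pi_\pm+\frac12\delta_{\theta_*}$. Then
$$
\operatorname{Cov}_{Q_+}(x,y)-\operatorname{Cov}_{Q_-}(x,y)=K-\tfrac14\{y(\theta_*)\Delta x+x(\theta_*)\Delta y\},
$$
where $K$ does not depend on $\theta_*$. This affine function of $(x(\theta_*),y(\theta_*))$ has gradient of norm at least $|\Delta x|/4$. Hence, for one of the three fixed sources,
$$
\|\Theta(Q_+)-\Theta(Q_-)\|\ge c|\Delta x|. \tag{10}
$$
If $\Pi_\pm$ give the same document law, so do $Q_\pm$.

**Step 2: sources driven by a scalar process.** Let $\sum_av_a=0$ and $|v_a|\le\pi_a$. Given a stationary process $\eta_s\in[-1,1]$, draw the tokens independently with laws $\pi+\eta_sv$. Put $t=\mathbb E\eta_0$ and $u=\sum_\ell\rho_\ell\mathbb E\eta_0\eta_\ell$. Then
$$
\begin{aligned}
W_{ab}&=\pi_a\pi_b+t(\pi_av_b+v_a\pi_b)+uv_av_b,\\
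d_a&=\pi_a(1-\pi_a)+tv_a(1-2\pi_a)-uv_a^2 .
\end{aligned} \tag{11}
$$
Thus $x=f(t,u)$, with $f$ analytic near the origin. The degree bound holds when $\pi$ is nearly uniform and $t,u$ are small. For the rest of the proof, fix a word $a$ with $\gamma_{ab}\ne0$ for some $b$.

**Step 3: proof of (i).** We first arrange that $f_{tt}(0,0)\ne0$. Fix $v$ with zero sum and $v_a\ne0$. Formula (11) defines $f_{tt}(0,0)$ as an analytic function of $\pi$ on the open simplex.

Let $\pi$ tend to an interior point of the face $\pi_a=0$, and set $t=\pi_a\tau$ and $u=0$. Then $S_{ab}/\sqrt{\pi_a}\to\sqrt{o_b(1+v_a\tau)}$, uniformly for complex $\tau$ near zero. Entries not involving $a$ have bounded derivatives in $t$. Therefore
$$
\pi_a^{3/2}f_{tt}(0,0)\longrightarrow-\tfrac14v_a^2\sum_{b\ne a}\gamma_{ab}\sqrt{o_b}.
$$
This limit is not identically zero on the face, since it diverges as $\pi_b\to1$ when $\gamma_{ab}\ne0$. By analyticity, $f_{tt}(0,0)\ne0$ for some nearly uniform $\pi$. Fix that $\pi$, and rescale $v$ so that $|v_b|\le\pi_b$ for all $b$.

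For $N'\in\{N,2N\}$, partition $\mathbb Z$ into blocks of length $N'$ with a uniform random phase. Let $\eta$ equal $\pm N^{-1/2}$ on each block, with independent fair signs, and call the resulting source $\theta^{(N')}$. Let $\theta^\pm$ be the sources with constant $\eta=\pm N^{-1/2}$.

A document contains at most one block boundary, and each of its $N-1$ possible positions has probability $1/N'$. Consequently,
$$
\Pi_-=\delta_{\theta^{(2N)}}\qquad\text{and}\qquad\Pi_+=\tfrac12\delta_{\theta^{(N)}}+\tfrac14\delta_{\theta^+}+\tfrac14\delta_{\theta^-}
$$
give the same law to $(\eta_1,\ldots,\eta_N)$, and hence to the document. For $N>h$, they also give the same means to $t$ and $u$. All four sources have $|t|\le N^{-1/2}$ and $|u|\le N^{-1}$. Taylor's formula gives
$$
\Delta x=\frac{f_{tt}(0,0)}{4N}+O(N^{-3/2}).
$$

It remains to check that these sources lie in $\mathcal B$. Let $\Sigma=\sum_{s\le M}\varphi_s$. Its fluctuation has three parts.

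1. Given $\eta$, the sum depends on $M+h$ independent tokens, each of which can change it by at most $h+1$.
2. Given the phase, let $M_j$ count the terms that meet block $j$. Flipping the sign of that block changes $\mathbb E(\Sigma\mid\eta)$ by at most $(h+1)M_jN^{-1/2}$. Since $M_j\le3N$ and $\sum_jM_j\le2M$, the squares of these changes sum to at most $6(h+1)^2M$.
3. Given the phase, the mean of $\varphi_s$ is periodic in $s$, and constant except at $h$ positions per period. Changing the phase shifts this sequence, so it changes the conditional mean of $\Sigma$ by at most $2h$.

The bounded-differences inequality applies to the first two parts. Together the three bounds give the Bernstein inequality with a constant depending only on $h$. For $\theta^\pm$, only the first part is present. Now (10) proves (i).

**Step 4: proof of (ii).** Take $\pi$ uniform and $v_b=e_b/m$, where $e_a=-1$ and the other $e_b$ are positive with sum one. With $\vartheta=(m-2)/(m-1)\ge2/3$, formula (11) gives
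$$
f(t,0)=\frac1{m-1}\sum_{b<c}\gamma_{bc}\frac{1+t(e_b+e_c)}{\sqrt{(1+\vartheta te_b)(1+\vartheta te_c)}}=\frac{G(t)}{\sqrt{1-\vartheta t}}+H(t).
$$
Here $G$ and $H$ are analytic on a disc of radius larger than $1/\vartheta$, and
$$
G(1/\vartheta)=\frac1{m-2}\sum_{b\ne a}\gamma_{ab}\,\phi(e_b),\qquad\phi(e)=\frac{e-1/(m-1)}{\sqrt{1+e}}.
$$

We can choose the $e_b$ so that $G(1/\vartheta)\ne0$. Otherwise, $\gamma_{ab}\phi'(e_b)$ would be independent of $b$ at every point of the open simplex. The derivative $\phi'$ is positive and strictly decreasing. Evaluating at the center would make all $\gamma_{ab}$ equal, and evaluating elsewhere would then make them zero.

By singularity analysis (Flajolet and Sedgewick, 2009, Chapter VI), the Taylor coefficients of $f(t,0)$ satisfy
$$
f_j\sim G(1/\vartheta)\,\vartheta^j\binom{2j}{j}4^{-j}.
$$
In particular, for large $k$ we have $|f_k|\ge2^{-k}$, and $|f_j|\le C|f_k|$ for all $j\ge k$.

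Let $\Lambda=\lceil\log^2N\rceil$, and let $k$ be the smallest positive even integer with $\Lambda k\log_2k\ge N$. Then $\Lambda k\sim N/\log_2N$. Use the process of Lemma 3 as $\eta$. For large $N$, pairs at distance at most $h$ are not admissible, so $u=0$. The tokens inherit the bound on $\psi$, because they are drawn independently given $\eta$.

Let $\Pi_+$ and $\Pi_-$ give mass $2^{1-k}\binom ki$ to the source with $t=it_0/k$, for even and odd $i\in\{0,\ldots,k\}$, respectively. A $k$th finite difference annihilates polynomials of degree less than $k$. By Lemma 3, the two document laws therefore coincide.

By the mean value theorem for finite differences, for some $t_*\in[0,t_0]$,
$$
\Delta x=2^{1-k}(t_0/k)^k\,\partial_t^kf(t_*,0).
$$
Since $kt_0\to0$,
$$
\Big|\frac{\partial_t^kf(t_*,0)}{k!}-f_k\Big|\le C|f_k|\{(1-t_0)^{-k-1}-1\}=o(|f_k|).
$$
Using $k!\ge(k/e)^k$, we obtain, for large $N$,
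$$
|\Delta x|\ge(t_0/11)^k=\exp[-k\{\lambda\Lambda+\log(44\Lambda k)\}]=\exp\{-(1+o(1))\lambda N/\log_2N\}.
$$
The last equality uses $\log(\Lambda k)=o(\Lambda)$. Now (10) proves (ii). ∎

### 6.6 Proof of Theorem 2

The function $N/\log_2N$ is eventually increasing. At $N=(1\pm\epsilon)N_n^*$,
$$
\lambda N/\log_2N=\tfrac12(1\pm\epsilon+o(1))\log n .
$$
The positive statements thus follow from Lemma 1 and Proposition 1.

For the negative statements, pass to a subsequence on which $N=O(\sqrt n)$ in case (i). In either case, Theorem 1 gives $\sqrt n\|\Theta(Q_+)-\Theta(Q_-)\|\ge c$. Compare two corpora of independent documents. The first uses $Q_+$ throughout, and the second switches to $Q_-$ after $k_0=\lfloor n/2\rfloor$. Every statistic computed from the texts has the same law under both.

The mean of $\mathbb D_n^\circ(k_0)$ is zero in the first corpus and is bounded away from zero in the second. After centering, the Hoeffding decomposition writes it as $n^{-1/2}$ times a sum of independent, bounded, centered terms, plus $o_p(1)$. Along a further subsequence, the centered statistic therefore has a centered Gaussian limit in each corpus, possibly degenerate.

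It follows that $\mathbb D_n^\circ(k_0)$ converges in law to a centered Gaussian in the first corpus and does not converge to that limit in the second. No statistic can be within $o_p(1)$ of it in both. ∎

### 6.7 Proof of Theorem 3

For the upper bounds, compute $\widetilde\Theta_I$ on the first and the last $\lfloor\varepsilon n\rfloor$ documents. Each block lies within one regime. By Assumption 1, the block means of the bounded oracle variables are within $O_p(n^{-1/2})$ of their expectations. Equation (5) and the expansion that follows it show that each $\widetilde\Theta_I$ estimates the target of its regime with error $O_p(n^{-1/2}+b_N)$, uniformly. Reject when the two estimates differ by more than a large multiple of $n^{-1/2}+b_N$, and apply Proposition 1.

The lower bounds involving $N$ follow from the two corpora in Section 6.6. For that pair, the two errors of any test sum to one.

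For the remaining term, fix two nearly uniform independent sources with different values of $x$. Let $\Pi_\pm$ give mass $\frac12\pm c_0n^{-1/2}$ to the first source and the remaining mass to the second. By (10), the resulting $Q_\pm$ have targets at distance at least $c\,c_0n^{-1/2}$. Their squared Hellinger distance is at most $Cc_0^2/n$. For small $c_0$, the corpora with and without a switch from $Q_+$ to $Q_-$ are at total variation distance less than $1/2$. The two errors of every test then sum to more than $1/2$. ∎
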